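# Convex Compilations for Exact Quadratic Optimization: Lower Bounds for Every Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A propositional constraint shared by many users can be compiled once and then optimized for each user's objective. For linear objectives, the compiled form can be exponentially smaller than the list of models. We show that for quadratic objectives, exact linear and semidefinite programs never achieve more than a polynomial saving, whatever the constraint.

Let the constraint have $n$ variables and $N$ models. Consider programs whose feasible region is fixed off-line and which give the exact optimum of every quadratic objective. Every such linear program has at least $N\cdot 2^{-O(\sqrt{\log N\log n})}$ inequalities, and every such semidefinite program has order $N^{\Omega(1)}$. The bound $N^{\Omega(1)}$ extends to hyperbolic programs, exponential-cone programs and convex sets defined by polynomial inequalities, when size counts dimension, constraints and degrees. No complexity assumption is needed.

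In particular, the cut and correlation polytopes have linear extension complexity $2^{n-o(n)}$ and semidefinite extension complexity $2^{\Theta(n)}$. The best earlier lower bounds we know of are $1.5^n$ and $2^{\Omega(n^\delta)}$ with $\delta<1/5$. Our proofs use large weights and do not address approximate optimization.

## Introduction

In configuration problems, the constraints change much less often than the preferences. The dependencies between software packages, for instance, are the same for all users, while each user has her own idea of a good installation. It is then reasonable to spend time compiling the constraints, so that each optimization request can be answered quickly.

Le Berre, Lonca and Marquis (2014) studied this approach for the languages of the knowledge compilation map (Darwiche and Marquis 2002). They showed that linear objectives can be minimized in polynomial time over DNNF circuits, whereas quadratic objectives are NP-hard for every language containing the constraint $\top$. Quadratic objectives arise as soon as a user has an opinion about pairs of packages, or wants the total size of an installation to be close to a target.

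The hardness result concerns one constraint, the one that allows everything. A user of a compiler has a particular constraint in hand, and may hope that its structure makes quadratic objectives easy. Listing the models is always possible. The question is whether *some* constraint admits a substantially smaller compiled form.

We answer this question for compilation into convex programs. A convex set is built off-line, with unlimited computing power. On-line, the objective is translated into an affine function, which is minimized over that set. This model includes the DNNF approach, because a DNNF circuit yields a linear program of polynomial size for its linear objectives (Martin, Rardin and Campbell 1990; Capelli, Del Pia and Di Gregorio 2023). In particular, it includes performing off-line the linearization discussed by Le Berre et al., with one new variable for each product, and compiling the result into DNNF.

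Our contribution consists of two lower bounds for exact optimization, valid for every constraint. Let $N$ be its number of models and $n$ its number of variables.

- Linear programs need $N^{1-o(1)}$ inequalities whenever $N$ is superpolynomial in $n$. The list of models gives a program with $N$ inequalities.
- Semidefinite programs need order $N^{\Omega(1)}$. The proof only uses the dimension of the feasible region and the number of times a polynomial curve can cross its boundary. It therefore also applies to hyperbolic, exponential-cone and convex polynomial programs.

For $\top$, these are statements about the correlation polytope. Its linear extension complexity was shown to be exponential by Fiorini et al. (2015), and at least $1.5^n$ by Kaibel and Weltge (2015). We show that the correct base is 2. Lee, Raghavendra and Steurer (2015) proved that its semidefinite extension complexity is $2^{\Omega(n^{\delta})}$, stating the result with $\delta=2/13$. We obtain $2^{\Omega(n)}$ by a different and elementary argument. We know of no earlier superpolynomial bound for hyperbolic or exponential-cone formulations of this polytope.

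Other work refines the worst-case picture by restricting the objectives, through the number of their terms (Koriche et al. 2016) or the graph or hypergraph these terms form (Aboulker et al. 2019; Del Pia and Khajavirad 2024). Here all quadratic objectives are allowed, and the constraint is arbitrary.

We first give the definitions. We then treat linear compilations, then non-linear ones, and derive some consequences. All proofs are in the appendix.

## Formal Preliminaries

A constraint over $x_1,\dots,x_n$ is identified with its set of models $F\subseteq\{0,1\}^n$. Models are taken over all the variables that an objective may mention. We write $N=|F|$ and assume $N\ge2$. Logarithms are in base 2, $\mathbb N$ contains 0, and the constants hidden in asymptotic notation are absolute.

A *quadratic objective* is a polynomial of degree at most 2 in $x_1,\dots,x_n$. In the terminology of Le Berre et al., it is given by a weighted base in $\mathcal Q$, aggregated by $\Sigma$.

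**Definition 1 (compilation).** A *convex compilation* of $F$ of dimension $m$ is a convex set $K\subseteq\mathbb R^m$, together with points $z_x\in K$ for $x\in F$, such that every quadratic objective $f$ has an affine function $\ell_f$ on $\mathbb R^m$ satisfying
$$\ell_f(z_x)=f(x)\quad(x\in F),\qquad \inf_{K}\ell_f=\min_{F}f .$$
It is *linear with $r$ inequalities* if $K$ is defined by $r$ linear inequalities and any number of linear equations. It is *semidefinite of order $r$* if $K$ is the set of positive semidefinite matrices in an affine space of symmetric $r\times r$ matrices. In that case we identify the affine space with $\mathbb R^m$, so $m\le r(r+1)/2$.

Nothing is assumed about the cost of computing $K$ or $\ell_f$. Any convex set that maps affinely onto
$$Q(F)=\operatorname{conv}\{xx^{\mathsf T}:x\in F\}$$
is a compilation of $F$. Our bounds therefore apply to the linear and semidefinite *extension complexities* of $Q(F)$, which are the least values of $r$ for such sets. The polytope $Q(\{0,1\}^n)$ is the *correlation polytope*. It is affinely isomorphic to the cut polytope of the complete graph on $n+1$ vertices (De Simone 1990).

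The list of models corresponds to the simplex with one vertex for each model. This compilation is linear with $N$ inequalities, and also semidefinite of order $N$.

The lower bounds use only the objectives
$$q_{a,b}(x)=(a\cdot x-b)(a\cdot x-b-1),\qquad a\in\mathbb N^n,\ b\in\mathbb N .$$
Minimizing $q_{a,b}$ amounts to finding a model whose total weight is closest to $b+\frac12$. A product of two consecutive integers is nonnegative, so $q_{a,b}\ge0$ on $\{0,1\}^n$. These are classical inequalities of hypermetric type (Boros and Hammer 1993; Deza and Laurent 1997).

**Definition 2 (weak compilation).** A convex set $K$ with points $z_x\in K$ for $x\in F$ is a *weak compilation* of $F$ if, for all $a\in\mathbb N^n$ and $b\in\mathbb N$, some affine function is nonnegative on $K$ and takes the value $q_{a,b}(x)$ at $z_x$ for every $x\in F$.

Every compilation is a weak compilation.

## Linear Compilations

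We start from the covering method of Yannakakis (1991). Given $R\subseteq\{0,1\}^n$ and $a\in\mathbb N^n$, say that $x\in R$ is *$a$-exposed in $R$* if no $y\in R$ satisfies $a\cdot y=a\cdot x+1$.

**Lemma 1.** If $F$ has a linear weak compilation with $r$ inequalities, then there are sets $R_0,\dots,R_r\subseteq F$ such that, for every $a\in\mathbb N^n$, every $x\in F$ is $a$-exposed in at least one of them.

It remains to choose $a$ at random so that every fixed set has few exposed elements. The first step shows that an empty level of $a\cdot x$ is unlikely to lie near a crowded one. As in the isolation lemma (Mulmuley, Vazirani and Vazirani 1987), no structure is required of the set.

**Lemma 2.** Let $R\subseteq\{0,1\}^n$, let $o:R\to\mathbb Z$ be any function, and let $h\neq0$ and $M\ge n|h|$ be integers. Draw $a$ uniformly from $\{0,\dots,M-1\}^n$, and let $\nu(t)$ be the number of $x\in R$ with $o(x)+a\cdot x=t$. Then
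$$\mathbb E\sum_{t\,:\,\nu(t+h)=0}\nu(t)^2\ \le\ e\,|R| .$$

Sparse levels contain only a small fraction of $R$. We can thus apply Lemma 2 again to that fraction, with fresh weights of a smaller scale, and repeat.

**Lemma 3.** For every integer $J\ge1$ there is a random vector $a\in\mathbb N^n$ such that, for every $R\subseteq\{0,1\}^n$ with $|R|\le N$, the expected number of $a$-exposed elements of $R$ is at most $7J\,N^{2/J}(2n^2)^{5J}$.

Lemmas 1 and 3 give the first main result.

**Proposition 1.** Let $F\subseteq\{0,1\}^n$ have $N\ge2$ models and a linear weak compilation with $r$ inequalities. Then for every integer $J\ge1$,
$$r+1\ \ge\ \frac{N^{1-2/J}}{7J\,(2n^2)^{5J}} .$$
Consequently, for $n\ge2$,
$$r\ \ge\ N\cdot2^{-O(\sqrt{\log N\,\log n})}.$$

For example, suppose that each of $k$ packages must be installed in exactly one of two versions. A program with $2k$ inequalities handles all linear objectives. Quadratic objectives require $2^{k-o(k)}$ inequalities.

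## Non-Linear Compilations

### Crossing Numbers

Dimension alone is not a useful measure of a convex compilation, since $Q(F)$ itself has dimension at most $n^2$. We must also measure its boundary. For a convex set $K\subseteq\mathbb R^m$, let
$$\widehat K=\{(\lambda,\lambda z):\lambda>0,\ z\in K\}\subseteq\mathbb R^{m+1}.$$

**Definition 3 (crossing number).** The *crossing number* of $K$ is the least integer $c\ge1$ with the following property. For every $d\ge1$ and every map $G:\mathbb R\to\mathbb R^{m+1}$ whose coordinates are polynomials of degree at most $d$, the set $\{t:G(t)\in\widehat K\}$ has at most $cd$ boundary points. If there is no such integer, then $c=\infty$. The *size* of $K$ is $m+c$.

The usual kinds of convex constraint have small crossing numbers. Recall that a homogeneous polynomial $p$ is *hyperbolic* in a direction $w_0$ if $p(w_0)\ne0$ and, for every $w$, all roots of $\lambda\mapsto p(\lambda w_0-w)$ are real. These roots are the *eigenvalues* of $w$. The *hyperbolicity cone* consists of the points with no negative eigenvalue. The *exponential cone* is the closure of $\{(u,v,w):v>0,\ ve^{u/v}\le w\}$.

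**Lemma 4.**

1. The crossing number of a finite intersection is at most the sum of the crossing numbers. Taking a preimage under an affine map does not increase it.
2. A convex set defined by a Boolean combination of polynomial inequalities whose degrees sum to $D$ has crossing number at most $D+1$.
3. The hyperbolicity cone of a polynomial of degree $r$ has crossing number at most $r+1$. This includes the cone of positive semidefinite $r\times r$ matrices.
4. The exponential cone has crossing number at most 14.

In items 2 and 3, the polynomials may have arbitrarily many monomials and arbitrary real coefficients.

### The Lower Bound

The idea is to choose $a$ at random and, for each integer $t$, add up the vectors $(1,z_x)$ with $a\cdot x=t$. The points $z_x$ were fixed before $a$ was drawn. If the dimension is small, they carry almost no information about the low-order digits of $a\cdot x$. The sums then vary smoothly with $t$, and lie close to a polynomial curve of low degree.

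After a small correction, this curve lies in $\widehat K$ at integer values of $t$, by convexity. At $t=b+\frac12$ it lies outside, because $(t-b)(t-b-1)$ is negative there. Hence it crosses the boundary many times.

The next lemma makes the smoothness precise. Let $d=\lceil\log N\rceil$, let $W\ge2$ be an integer, and set
$$M=8W,\qquad T=ndM .$$
Split $\{0,\dots,T-1\}$ into *blocks* of $W$ consecutive integers. Let $a_1,\dots,a_n$ be independent, each a sum of $d$ independent uniform elements of $\{0,\dots,M-1\}$. Then $0\le a\cdot x<T$ for all $x\in F$. For $g:F\to[-1,1]$, put
$$g_a(t)=\sum_{x\in F:\ a\cdot x=t}g(x).$$
Let $\operatorname{err}(g,a)$ be the least $\varepsilon$ such that each block admits a real polynomial of degree at most $d$ that is within $\varepsilon$ of $g_a$ at all points of that block.

**Lemma 5.** For every $g:F\to[-1,1]$, we have $\mathbb E\operatorname{err}(g,a)\le2\sqrt N$.

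The most crowded level contains at least $N/T$ models, which is far more than this error when $T$ is a small power of $N$. This leads to the second main result.

**Proposition 2.** Let $F\subseteq\{0,1\}^n$ have $N\ge2$ models and a weak compilation of dimension $m$ and crossing number $c$. Then, with $d=\lceil\log N\rceil$,
$$\sqrt N\ \le\ 64\,(m+1)\,(168\,c\,n\,d^4)^3 .$$

The dependence on $n$ can be removed.

**Proposition 3.** For every $F\subseteq\{0,1\}^n$ with $N\ge2$ models, every weak compilation has size $\Omega(N^{1/15})$. Every semidefinite weak compilation has order $\Omega(N^{1/30})$, and also $\Omega(N^{1/10}/n^3)$.

The simplex has size at most $2N$. Thus the least size of an exact convex compilation is polynomially related to the number of models, uniformly over all constraints.

Several ingredients have precedents. The negative value at a half-integer underlies the knapsack lower bound of Grigoriev (2001), on which Lee, Raghavendra and Steurer (2015) build. The second moment computation in Lemma 5 is a variant of the use of subset sums as hash functions (Impagliazzo and Naor 1996). We normalize by a basis of maximum volume, as does Rothvoß (2013). Algebraic degree has been used to bound semidefinite rank (Fawzi and Safey El Din 2018), and to limit the number of breakpoints that a parallel algorithm can produce (Mulmuley 1999). The new step is the construction, by random averaging, of a curve of low degree in the space of the compilation itself.

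## Some Consequences

Table 1 applies Propositions 1 and 3 to familiar constraints. All upper bounds come from the list of models.

| Constraint | Problem | $N$ | Linear | Semidefinite order, or size as in Definition 3 |
|---|---|---|---|---|
| $\top$ | maximum cut | $2^n$ | $2^{n-O(\sqrt{n\log n})}$ | $2^{\Theta(n)}$ |
| $k\times k$ permutation matrices | quadratic assignment | $k!$ | $(k!)^{1-o(1)}$ | $2^{\Theta(k\log k)}$ |
| spanning trees of $K_k$ | quadratic spanning tree | $k^{k-2}$ | $k^{k-o(k)}$ | $2^{\Theta(k\log k)}$ |
| exactly $k$ of $n$, with $k$ fixed and $n$ large | edge-weighted $k$-clique | $\binom nk$ | $n^{k-O(\sqrt k)}$ | $n^{\Theta(k)}$ |

*Table 1: Smallest exact compilations for quadratic objectives. The same estimates hold for extended formulations of $Q(F)$.*

Since the bounds hold for every set of models, they also hold for every subset of $F$. Splitting the constraint into cases off-line is therefore of little help.

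**Proposition 4.** Suppose that, in Definition 1, $K$ is allowed to be a union of $p$ convex sets, each of size at most $S$. Then $p=\Omega(N/S^{15})$. In particular, if $K$ is obtained from a convex set of size $S$ by requiring some coordinates to be binary, then the number of these coordinates is at least $\log N-15\log S-O(1)$.

Known reductions also carry the bound over to some problems with linear objectives.

**Proposition 5.** Every convex set that maps affinely onto the travelling salesman polytope on $k$ cities has size $2^{\Omega(\sqrt k)}$. The same holds for the stable set polytopes of some graphs on $k$ vertices. In particular, these polytopes have semidefinite extension complexity $2^{\Omega(\sqrt k)}$.

The corresponding bound stated by Lee, Raghavendra and Steurer (2015) is $2^{\Omega(k^{1/13})}$.

## Conclusion

For linear objectives, the structure of a constraint can make its compiled form exponentially smaller than its list of models. For exact quadratic optimization by a convex program fixed off-line, we have shown that the number of models determines the size up to a polynomial. For linear programs and superpolynomially many models, it determines the size up to a factor $N^{o(1)}$.

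Three questions are not settled. We do not know whether the exponent $1/10$ for semidefinite programs can be raised to 1. Our hard objectives have weights that grow with the size of the compilation, so we obtain no constant-factor inapproximability, unlike Lee, Raghavendra and Steurer. Finally, the bounds do not cover on-line algorithms that build a new program for each objective, or that do not use convex programming. An unconditional superpolynomial bound for all such algorithms would separate P from NP.

## Appendix: Proofs

**Proof of Lemma 1.** Write the inequalities of $K$ as $s_1\ge0,\dots,s_r\ge0$, with each $s_j$ affine, and let $s_0$ be the constant 1. Put $R_j=\{x\in F:s_j(z_x)>0\}$.

Fix $a$ and $x$, and let $b=a\cdot x+1$. The affine function given by Definition 2 is nonnegative on the nonempty polyhedron $K$. By Farkas' lemma, there are $\mu_0,\dots,\mu_r\ge0$ with
$$q_{a,b}(y)=\sum_{j=0}^r\mu_js_j(z_y)\qquad(y\in F).$$
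Since $q_{a,b}(x)=2$, some $j$ has $\mu_j>0$ and $x\in R_j$. Then $q_{a,b}$ is positive on all of $R_j$, so no $y\in R_j$ has $a\cdot y=b$. ∎

**Proof of Lemma 2.** Write $p(x)=o(x)+a\cdot x$. Fix $x\in R$, and let $B_i$ be the set of $y\in R$ whose first difference from $x$ is at coordinate $i$. Call $i$ a *tie* if some $y\in B_i$ has $p(y)=p(x)$, and a *hit* if some $y\in B_i$ has $p(y)=p(x)+h$. Define
$$Y_i=1+\mathbf 1[i\text{ is a tie}]-\mathbf 1[i\text{ is a hit}]\ \ge0 .$$
This variable depends only on $a_i,\dots,a_n$.

Fix $a_{i+1},\dots,a_n$. For $y\in B_i$ we have $p(y)-p(x)=\sigma_y-u$, where the integer $\sigma_y$ is now fixed and $u=(2x_i-1)a_i$. Let $\Sigma=\{\sigma_y:y\in B_i\}$. A tie means $u\in\Sigma$, and a hit means $u+h\in\Sigma$. Since $u$ is uniform on $M$ consecutive integers, these two events have probabilities differing by at most $|h|/M\le1/n$. Hence
$$\mathbb E[Y_i\mid a_{i+1},\dots,a_n]\le1+1/n.$$
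Integrating over $a_1$, then $a_2$, and so on, gives $\mathbb E[Y_1\cdots Y_n]\le e$.

Let $\tau(x)$ be the number of ties of $x$. If $\nu(p(x)+h)=0$, then $x$ has no hit, and $Y_1\cdots Y_n=2^{\tau(x)}$. Writing $X_t=\{x\in R:p(x)=t\}$ and summing over $x$, we get
$$\mathbb E\sum_{t\,:\,\nu(t+h)=0}\ \sum_{x\in X_t}2^{\tau(x)}\le e|R| .$$

For $x\in X_t$, the number $\tau(x)$ counts the branching nodes on the path to $x$ in the prefix tree of $X_t$. A walk from the root that tosses a fair coin at each branching node ends at $x$ with probability $2^{-\tau(x)}$. Thus $\sum_{x\in X_t}2^{-\tau(x)}=1$ when $X_t$ is nonempty. The Cauchy–Schwarz inequality gives $\sum_{x\in X_t}2^{\tau(x)}\ge\nu(t)^2$, and the lemma follows. ∎

**Proof of Lemma 3.** Put $\rho=N^{1/J}$ and $w_j=(2n^2)^{J-j}$ for $0\le j\le J$. Draw $a^{(1)},\dots,a^{(J)}$ independently, with $a^{(j)}$ uniform in $\{0,\dots,nw_j-1\}^n$, and let $a$ be their sum. Since $(n^2+1)w_j\le w_{j-1}$, downward induction on $j$ gives
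$$0\le\sum_{i>j}a^{(i)}\cdot y<w_j\qquad(y\in\{0,1\}^n,\ 0\le j\le J).\tag{1}$$

Define $R^1=R$. Given $R^j$, group its elements $y$ according to the value of $(a^{(1)}+\dots+a^{(j)})\cdot y$. By (1) with $j=0$, there are at most $w_0$ groups. Let $R^{j+1}$ be the union of the groups with at most
$$k_j=\frac{|R^j|}{\rho\,w_0}$$
elements. Then $|R^{j+1}|\le|R^j|/\rho$, so $|R^{J+1}|\le1$. The set $R^j$ depends only on $a^{(1)},\dots,a^{(j-1)}$.

Fix $j\in\{1,\dots,J\}$ and condition on all $a^{(i)}$ with $i\ne j$. This fixes $R^j$, which we may assume nonempty. Let $\nu(t)$ be the number of $y\in R^j$ with $a\cdot y=t$. Let $E_j$ be the event that some $x\in R^j\setminus R^{j+1}$ is $a$-exposed in $R$.

Suppose that $E_j$ occurs, with witness $x$. The group of $x$ has more than $k_j$ elements. By (1), the values $a\cdot y$ on this group lie among $w_j$ consecutive integers. One of these integers, say $t$, therefore has $\nu(t)>k_j/w_j$. Put $h=a\cdot x+1-t$. Then $\nu(t+h)=0$ and $0<|h|\le w_j$.

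For each of the $2w_j$ possible values of $h$, apply Lemma 2 to $R^j$ and $a^{(j)}$, with $o(y)=\sum_{i\ne j}a^{(i)}\cdot y$. A union bound gives
$$\Pr[E_j]\le2w_j\cdot\frac{e|R^j|}{(k_j/w_j)^2}\le\frac{6\rho^2w_0^5}{|R^j|}.$$
The expected number of elements of $R^j\setminus R^{j+1}$ that are $a$-exposed in $R$ is thus at most $6\rho^2w_0^5$. Removing the conditioning and summing over $j$, the total is at most
$$1+6J\rho^2w_0^5\le7J\,N^{2/J}(2n^2)^{5J}.$$
∎

**Proof of Proposition 1.** By Lemma 1, for every $a$, the numbers of $a$-exposed elements of $R_0,\dots,R_r$ add up to at least $N$. Taking expectations and using Lemma 3 gives the first inequality.

For the second, note that $r\ge1$. Indeed, for the $i$-th unit vector $e_i$ we have
$$q_{e_i,1}(x)=2-2x_i\qquad(x\in\{0,1\}^n).\tag{2}$$
One of these functions is nonconstant on $F$, while a nonnegative affine function on an affine space is constant.

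If $N\le n$, then $N\cdot2^{-\sqrt{\log N\log n}}\le1\le r$. Otherwise, take $J=\lceil\sqrt{\log N/\log n}\,\rceil$ in the first inequality. ∎

**Proof of Lemma 4.** Let $G=(G_0,\dots,G_m)$ have degree at most $d$. Polynomials that vanish identically have constant sign, and are ignored whenever we count roots.

1. The boundary of a finite intersection is contained in the union of the boundaries. If $K'=\{z:Az+u\in K\}$, then $(\lambda,w)\in\widehat{K'}$ if and only if $(\lambda,Aw+\lambda u)\in\widehat K$. This substitution does not increase the degree of a curve.

2. Homogenize each defining polynomial and substitute $G$. Membership of $G(t)$ in $\widehat K$ depends only on the signs of the resulting polynomials and of $G_0$. Together they have at most $(D+1)d$ roots.

3. Write $G=(G_0,w)$. Membership means that $G_0(t)>0$ and $w(t)$ has no negative eigenvalue. The $k$-th elementary symmetric function $\sigma_k(t)$ of the eigenvalues is a polynomial of degree at most $kd$, with $\sigma_0=1$. Let $k$ be the largest index for which $\sigma_k$ is not identically zero. Away from the roots of $\sigma_k$, exactly $k$ eigenvalues are nonzero. The eigenvalues are real and continuous in $t$, so the number of negative ones is locally constant there. Every boundary point is therefore a root of $\sigma_k$ or of $G_0$, and there are at most $(r+1)d$ of these. For positive semidefinite matrices, take $p=\det$ and let $w_0$ be the identity.

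4. Write $G=(G_0,u,v,w)$. Unless both $v$ and $w$ are positive, membership of $(u,v,w)$ in the cone depends only on the signs of $u,v,w$. If both are positive, it means that $\eta=\ln(w/v)-u/v$ is nonnegative. The function $wv^2\eta'$ is a polynomial of degree at most $3d$. Its roots and those of $u,v,w$ number at most $6d$, and cut the line into at most $6d+1$ open intervals. On each interval the three signs are constant, and $\eta$, if defined, is monotone. Each interval thus contains at most one further boundary point. Adding the roots of $G_0$ gives at most $13d+1\le14d$ points. ∎

**Proof of Lemma 5.** For $|\theta|\le\frac12$, let
$$\hat g(\theta)=\sum_{x\in F}g(x)\,e^{2\pi\mathrm i\theta\,a\cdot x}.$$
For every integer $t$,
$$g_a(t)=\int_{-1/2}^{1/2}\hat g(\theta)\,e^{-2\pi\mathrm i\theta t}\,d\theta .$$
For real $t$, let $L(t)$ be the same integral restricted to $|\theta|<1/M$. It is real, because $\hat g(-\theta)$ is the conjugate of $\hat g(\theta)$.

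*High frequencies.* Let $1/M\le|\theta|\le\frac12$, and let $U$ be uniform in $\{0,\dots,M-1\}$. Then
$$\bigl|\mathbb E\,e^{2\pi\mathrm i\theta U}\bigr|\le\frac1{M|\sin\pi\theta|}\le\frac1{2M|\theta|}\le\frac12 .$$
If $x\ne y$, some coordinate of $x-y$ equals $\pm1$. By independence,
$$\bigl|\mathbb E\,e^{2\pi\mathrm i\theta\,a\cdot(x-y)}\bigr|\le2^{-d}\le1/N .$$
Expanding the square gives $\mathbb E|\hat g(\theta)|^2\le N+N^2/N=2N$. Hence
$$\mathbb E\sup_{t\in\mathbb Z}|g_a(t)-L(t)|\le\int_{1/M\le|\theta|\le1/2}\mathbb E|\hat g(\theta)|\,d\theta\le\sqrt{2N}.$$

*Low frequencies.* Since $|\hat g|\le N$, we have $|L^{(d+1)}|\le(2N/M)(2\pi/M)^{d+1}$ everywhere. Every point of a block is within $W/2=M/16$ of its midpoint. On the block, the Taylor polynomial of $L$ of degree $d$ at that midpoint therefore has error at most
$$\frac{2N}M\Bigl(\frac\pi8\Bigr)^{d+1}\le\frac{N2^{-d}}M\le\frac1M .$$

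Thus $\mathbb E\operatorname{err}(g,a)\le\sqrt{2N}+1/M\le2\sqrt N$. ∎

**Proof of Proposition 2.** We first record two standard facts. Let $I$ be a block, let $\bar I$ be its convex hull, and let $\|\cdot\|$ be the maximum norm on $\bar I$. Markov's inequality for polynomials (see Cheney 1966) states that $\|p'\|\le2k^2\|p\|/(W-1)$ whenever $p$ has degree at most $k$. For $k\ge1$, it has the following consequences.

- **(A)** If $W-1\ge2k^2$, then $\|p\|\le2\max_I|p|$. Indeed, every point of $\bar I$ is within $\frac12$ of $I$, so $\|p\|\le\max_I|p|+\frac12\|p\|$. This argument goes back to Ehlich and Zeller (1964).
- **(B)** There is a closed subinterval of $\bar I$ of length $(W-1)/(4k^2)$ on which $|p|\ge\|p\|/2$. Any subinterval of this length containing a maximizer of $|p|$ will do.

We may assume that $c$ is finite. Take $W=20cd^3+1$, so that $T=8ndW\le168\,cnd^4$. Suppose, for a contradiction, that
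$$\sqrt N>64(m+1)T^3.\tag{3}$$

*Step 1: choice of coordinates and weights.* Let $\hat z_x=(1,z_x)$. Among these vectors, choose a basis $v_1,\dots,v_s$ of their span with maximum volume. Then $s\le m+1$, and by Cramer's rule
$$\hat z_x=\sum_{i=1}^sg_i(x)\,v_i\qquad\text{with }|g_i(x)|\le1 .$$
By Lemma 5 we can fix $a$ such that the numbers $\varepsilon_i=\operatorname{err}(g_i,a)$ have sum $\varepsilon\le2(m+1)\sqrt N$. By (3),
$$N>32\,\varepsilon\,T^3.\tag{4}$$
Let $\nu(t)$ be the number of $x\in F$ with $a\cdot x=t$. Choose a block $I$ containing a point at which $\nu\ge N/T$.

*Step 2: the curve.* Let $p_i$ be a polynomial of degree at most $d$ that is within $\varepsilon_i$ of $(g_i)_a$ on $I$. Define
$$G(t)=\sum_{i=1}^s\bigl(p_i(t)+\varepsilon_i\bigr)v_i .$$
For $t\in I$, we then have
$$G(t)=\sum_{x\in F:\ a\cdot x=t}\hat z_x+\sum_{i=1}^s\delta_i(t)\,v_i,\qquad0\le\delta_i(t)\le2\varepsilon_i.\tag{5}$$
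In particular, the first coordinate satisfies $G_0(t)=\nu(t)+\sum_i\delta_i(t)\ge\nu(t)$ on $I$. Hence $\|G_0\|\ge N/T$.

By (B) with $k=d$, there is a closed interval $I'\subseteq\bar I$ of length $5cd$ on which $|G_0|\ge N/(2T)$. It contains an integer, at which $G_0\ge0$. By continuity,
$$G_0(t)\ge\frac N{2T}\qquad(t\in I').\tag{6}$$

*Step 3: the curve is inside at integers.* Let $t\in I'$ be an integer. Each $v_i$ is one of the vectors $\hat z_x$. So (5) expresses $G(t)$ as a nonnegative combination of these vectors, with total weight $G_0(t)>0$. Since $K$ is convex, $G(t)\in\widehat K$.

*Step 4: the curve is outside at half-integers.* Let $b$ be an integer with $b+\frac12\in I'$. Then $b\in I$. Put $q(t)=(t-b)(t-b-1)$. Homogenizing the affine function of Definition 2 gives a linear form $\Lambda$ that is nonnegative on $\widehat K$ and satisfies $\Lambda(\hat z_x)=q(a\cdot x)$ for all $x\in F$. Consider the polynomial
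$$D(t)=\Lambda(G(t))-q(t)\,G_0(t),$$
which has degree at most $d+2$.

For $t\in I$, the first sum in (5) contributes $\nu(t)q(t)$ to both terms of $D(t)$. Therefore
$$D(t)=\sum_{i=1}^s\delta_i(t)\bigl(\Lambda(v_i)-q(t)\bigr).$$
Both $\Lambda(v_i)$ and $q(t)$ are values of $q$ on $\{0,\dots,T-1\}$, so they lie in $[0,T^2]$. Thus $|D|\le2\varepsilon T^2$ on $I$. Since $W-1\ge18d^2\ge2(d+2)^2$, fact (A) gives $\|D\|\le4\varepsilon T^2$.

Now $q(b+\frac12)=-\frac14$. By (6) and (4),
$$\Lambda\bigl(G(b+\tfrac12)\bigr)\le-\frac N{8T}+4\varepsilon T^2<0 .$$
Hence $G(t)\notin\widehat K$ for all $t$ in a neighbourhood of $b+\frac12$.

*Step 5: counting crossings.* The interval $I'$ contains at least $5cd$ consecutive points of $\mathbb Z+\frac12$. By Steps 3 and 4, the set $\{t:G(t)\in\widehat K\}$ has a boundary point strictly between any two consecutive ones. This gives at least $5cd-1>cd$ boundary points, contrary to Definition 3. So (3) is false, and the proposition follows. ∎

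**Proof of Proposition 3.** By (2), each coordinate of $x\in F$ is an affine function of $z_x$. The affine hull of $F$ therefore has some dimension $n'$ with $1\le n'\le m$. There are $n'$ coordinates such that the projection onto them is injective on $F$. Taking weights supported on these coordinates shows that $K$ is a weak compilation of the projected set, which also has $N$ elements.

Apply Proposition 2 to that set and write $S=m+c$. We obtain $N=O(S^{14}\log^{24}N)$, so $S=\Omega(N^{1/15})$.

For a semidefinite weak compilation of order $r$, we have $m\le r^2$, and $c\le r+1$ by Lemma 4. Thus $S\le3r^2$, which gives $r=\Omega(N^{1/30})$. Applying Proposition 2 directly, with $d\le n$, gives $N=O(r^{10}n^{30})$. Hence $r=\Omega(N^{1/10}/n^3)$. ∎

**Proof of Proposition 4.** Let $K=K_1\cup\dots\cup K_p$ and $F_j=\{x\in F:z_x\in K_j\}$. The affine function associated with $q_{a,b}$ is nonnegative on $K$, and hence on $K_j$. So $K_j$ is a weak compilation of $F_j$. Proposition 3 gives $|F_j|=O(S^{15})$, a bound that is trivial when $|F_j|\le1$. The sets $F_j$ cover $F$, which proves the first claim.

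If $k$ coordinates are required to be binary, fixing their values gives at most $2^k$ convex sets. Each has size at most $S$ by Lemma 4, so $2^k=\Omega(N/S^{15})$. ∎

**Proof of Proposition 5.** Fiorini et al. (2015) prove that, for every $n$, the polytope $Q(\{0,1\}^n)$ is an affine image of a face of the travelling salesman polytope on $O(n^2)$ cities. They prove the same for the stable set polytope of a graph with $O(n^2)$ vertices.

These statements remain true when the number of cities or vertices is increased. For tours, take the face on which a fixed edge is used and contract that edge. For stable sets, add isolated vertices. For every large $k$, we may therefore take $n=\Omega(\sqrt k)$.

Let $K$ map affinely onto either polytope. The preimage of the face is the intersection of $K$ with an affine subspace. Viewed inside that subspace, it has size at most that of $K$ by Lemma 4, and it remains semidefinite of order $r$ if $K$ is. It maps affinely onto $Q(\{0,1\}^n)$, so Proposition 3 applies with $N=2^n$. ∎
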